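# A short proof that the ε-indicator is NP-hard to compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diessel showed that computing the ε-indicator of a given approximation is NP-hard for multicriteria linear programs when the number of criteria is part of the input. We give a short, self-contained proof of this theorem. The criteria are the coordinates on the fractional vertex cover polytope of a graph $G$, and the approximation is a simplex that depends only on the number of vertices. The ε-indicator of this instance is exactly $1-1/(2\alpha(G))$, where $\alpha(G)$ is the stability number. A second short reduction shows that, with an unbounded number of criteria, the problem is also NP-hard for approximations consisting of finitely many nondominated points.

*Keywords:* Multiple objective programming; ε-indicator; computational complexity; stable set

## 1. Introduction

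The ε-indicator (Zitzler et al., 2003) measures how far an approximation of a Pareto frontier must be shifted until it covers every attainable objective vector. For two explicit lists of points it is easy to evaluate. The situation changes when the attainable vectors are only described by an optimization problem. Diessel (2021, Theorem 1) proved that the evaluation is then NP-hard if the number of criteria is unbounded, even if the problem is a linear program and the approximation is a single polytope.

In this paper we derive that theorem from an explicit formula for one family of instances. The lower bound in the formula follows by averaging, and the upper bound by rounding at $1/2$. The only outside fact needed for the theorem is the NP-hardness of the Stable Set problem.

### 1.1. Literature Review

The closest work, and the only earlier proof of the theorem known to us, is that of Diessel (2021). It reduces from 0-1 integer programming and uses two criteria per variable. The instance is first preprocessed by linear programs until its relaxation contains a point of the open unit cube. This point determines a parameter $\delta$ of the approximation, a simplex of the form $\{a\in[0,1]^K \mid \sum_i a_i=K-\delta\}$. For infeasible instances, a compactness argument supplies a second parameter $\kappa$, and a point perturbed by means of $\kappa$ is estimated coordinate by coordinate in several cases. We take the shape of the simplex and the averaging argument for the lower bound from that proof. Our choice of linear program removes the preprocessing, the doubling of the criteria, both instance-dependent parameters and the perturbation.

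Rounding a fractional vertex cover at $1/2$ is a classical device (Nemhauser & Trotter, 1975; Hochbaum, 1982). Our formula resembles the theorem of Motzkin & Straus (1965), where the optimum is also attained by spreading weight evenly over an extremal vertex set. Singh (2019) expresses another quantity of the same polytope, its integrality gap, through the fractional chromatic number.

Several related geometric problems are known to be hard. These include polyhedral containment (Freund & Orlin, 1985) and maximizing a $p$-norm over a polytope for integers $p\geq1$ (Mangasarian & Shiau, 1986). König (2014) proves hardness results for the Hausdorff distance of polytopes in these norms and leaves the maximum norm open. We use none of these results. For the relation of the ε-indicator to other quality measures, see Warnow (2026).

### 1.2. Our results and organization of the paper

Section 2 fixes the definitions. Section 3 contains the new proof of Diessel's theorem. It gives strong NP-hardness for linear programs with an unbounded number of criteria, with the identity as objective function and a simplex of attainable points as approximation. Section 4 is independent of this proof and treats finite sets of nondominated points, again for linear programs with an unbounded number of criteria.

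### 1.3. Notation

We write $\mathbf 1_K$ for the all-ones vector in $\mathbb R^K$ and $e_i$ for the $i$-th unit vector. Inequalities between vectors are read componentwise. Graphs are finite and simple, with at least one vertex. A set of vertices is *stable* if it contains no edge, and $\alpha(G)$ is the largest size of a stable set in $G$.

## 2. Approximation quality in multicriteria optimization

### 2.1. Multicriteria linear programs

A multicriteria linear program minimizes $K$ affine functions $f=(f_1,\dots,f_K)$ over a polyhedron $X$ given by rational linear constraints. Its set of attainable objective vectors is $Z:=f(X)$. A point $z\in Z$ is *nondominated* if no other point $z'\in Z$ satisfies $z'\le z$. An *approximation* is a nonempty closed set $A\subseteq Z+\mathbb R^K_{\ge0}$. In our instances $Z$ and $A$ are compact, and the stronger inclusion $A\subseteq Z$ holds.

### 2.2. The ε-indicator

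We use the additive indicator, as in Diessel (2021, Definitions 1 and 2).

**Definition 1** (ε-indicator). The value $\varepsilon_d(Z,A)$ is the least $\varepsilon\ge0$ with the following property: for each $z\in Z$, some $a\in A$ satisfies $a\le z+\varepsilon\cdot\mathbf 1_K$.

The input of the computational problem consists of the linear program and a description of $A$. In the decision version, a rational number $q$ is also given, and the question is whether $\varepsilon_d(Z,A)\ge q$.

## 3. Complexity

We reduce from the following problem. It is the Clique problem in the complement graph and is therefore NP-complete (Karp, 1972).

**Definition 2** (Stable Set problem). Given a graph $G$ on the vertices $1,\dots,n$ and an integer $k\in\{1,\dots,n\}$, decide whether $\alpha(G)\ge k$.

With such a graph we associate the linear program that minimizes the $n$ coordinates $z_1,\dots,z_n$ over

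$$
Z_G:=\{z\in[0,1]^n \mid z_u+z_v\ge1\text{ for every edge }\{u,v\}\}.
$$

Its attainable set is $Z_G$ itself. As approximation we take

$$
A_n:=\Big\{a\in[0,1]^n \;\Big|\; \sum_{v=1}^n(1-a_v)=\tfrac12\Big\},
$$

the simplex with vertices $\mathbf 1_n-\frac12e_v$ for $v=1,\dots,n$. Every coordinate of a point of $A_n$ is at least $1/2$. Hence $A_n\subseteq Z_G$, and $A_n$ is a valid approximation.

**Lemma 1** (Value of the ε-indicator). *Every graph $G$ with $n$ vertices satisfies*

$$
\varepsilon_d(Z_G,A_n)=1-\frac1{2\alpha(G)}.
$$

*Proof.* Write $\alpha:=\alpha(G)$ and $t:=1-1/(2\alpha)$, so that $t\ge1/2$.

*Lower bound.* Let $S$ be a stable set of size $\alpha$, and let $z$ be $0$ on $S$ and $1$ elsewhere. Then $z\in Z_G$. For any $a\in A_n$, the $\alpha$ numbers $1-a_v$ with $v\in S$ sum to at most $1/2$, so one of them is at most $1/(2\alpha)$. In that coordinate we have $a_v-z_v=a_v\ge t$. Hence $\varepsilon_d(Z_G,A_n)\ge t$.

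*Upper bound.* Let $z\in Z_G$. By the edge constraints, the set $\{v\mid z_v<1/2\}$ is stable. It is therefore contained in a set $T$ of exactly $\alpha$ vertices, which need not be stable. Let $a$ be $t$ on $T$ and $1$ elsewhere. Then $a\in A_n$, because $\alpha(1-t)=1/2$. On $T$ we have $a_v-z_v\le t$, since $z_v\ge0$. Outside $T$ we have $a_v-z_v\le1/2\le t$, since $z_v\ge1/2$. Hence $a\le z+t\cdot\mathbf 1_n$, which gives $\varepsilon_d(Z_G,A_n)\le t$. □

**Theorem 1** (NP-hardness of the ε-indicator). *If the number of criteria is part of the input, computing $\varepsilon_d(Z,A)$ is strongly NP-hard. This holds already for linear programs whose objective function is the identity, and for approximations $A\subseteq Z$ that are simplices, given either by linear constraints or by their vertices.*

*Proof.* Let $(G,k)$ be an instance of the Stable Set problem. The constraints of $Z_G$ and both descriptions of $A_n$ can be written down in polynomial time. By Lemma 1,

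$$
\alpha(G)\ge k\quad\Longleftrightarrow\quad\varepsilon_d(Z_G,A_n)\ge1-\frac1{2k}.
$$

All numerators and denominators in the instance, including those of the threshold, are at most $2n$ in absolute value. □

Theorem 1 contains the statement of Diessel (2021, Theorem 1), together with the restriction to a single simplex that the original proof provides.

**Remark 1.** In the upper bound of Lemma 1 we also have $z_v-a_v\le1/2\le t$ for all $v$, so $\|z-a\|_\infty\le t$. Together with the lower bound and the inclusion $A_n\subseteq Z_G$, this shows that the Hausdorff distance between $Z_G$ and $A_n$ in the maximum norm equals $t$. In unbounded dimension, this distance is thus NP-hard to compute when one polytope is given by inequalities and the other by inequalities or by vertices. These are the two cases left open after Theorem 3.12 of König (2014). Our argument does not address their complexity with the dimension as a parameter, which König also studies.

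## 4. The case of a finite approximation

Many algorithms return a finite list of nondominated points, a format not covered by the simplices of Theorem 1. For this case we reduce from the satisfiability of formulas in conjunctive normal form, which is NP-complete (Cook, 1971; Karp, 1972). We use the familiar observation that the assignments violating a clause are the vertices of a face of the unit cube.

**Theorem 2** (NP-hardness for finite approximations). *If the number of criteria is part of the input, it is NP-hard to distinguish $\varepsilon_d(Z,A)=1$ from $\varepsilon_d(Z,A)\le1/2$. This holds already for linear programs over the unit cube, with $A$ an explicit list of nondominated points.*

*Proof.* Consider a formula in the variables $x_1,\dots,x_n$. We may assume that it has at least one clause and that no clause contains both a variable and its negation. We minimize the $2n$ criteria

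$$
f(y):=(y,\mathbf 1_n-y)\qquad\text{over } y\in[0,1]^n.
$$

All attainable vectors have coordinate sum $n$, so all of them are nondominated. For each clause $C$ define $p^C\in[0,1]^n$ by

$$
p^C_i:=\begin{cases}0,&\text{if } x_i\in C,\\ 1,&\text{if } \neg x_i\in C,\\ 1/2,&\text{otherwise.}\end{cases}
$$

Let $A$ consist of the points $f(p^C)$. This instance can be constructed in polynomial time. The inequality $f(p)\le f(y)+\varepsilon\cdot\mathbf 1_{2n}$ is equivalent to $\|p-y\|_\infty\le\varepsilon$. Therefore

$$
\varepsilon_d(Z,A)=\max_{y\in[0,1]^n}\ \min_C\ \|p^C-y\|_\infty\le1.
$$

Suppose that $y\in\{0,1\}^n$ satisfies the formula. Every clause $C$ has a true literal, and in the corresponding coordinate $|p^C_i-y_i|=1$. Hence $\varepsilon_d(Z,A)=1$.

Suppose instead that the formula is unsatisfiable. Round an arbitrary $y\in[0,1]^n$ to a nearest point $\hat y\in\{0,1\}^n$, and choose a clause $C$ violated by $\hat y$. Each coordinate $p^C_i$ then equals $\hat y_i$ or $1/2$, so $\|p^C-y\|_\infty\le1/2$. Hence $\varepsilon_d(Z,A)\le1/2$. □

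In particular, unless $\mathrm P=\mathrm{NP}$, there is no constant $\rho<2$ for which a polynomial-time algorithm returns a value between $\varepsilon_d(Z,A)$ and $\rho\cdot\varepsilon_d(Z,A)$ on all these instances.

## 5. Conclusion and outlook

For linear programs with an unbounded number of criteria, the hardness of the ε-indicator follows from the identity $\varepsilon_d(Z_G,A_n)=1-1/(2\alpha(G))$. It persists for finite lists of nondominated points. Both reductions let the number of criteria grow with the instance, so they are consistent with the algorithms of Diessel (2021) for a fixed number of criteria. Two questions are not addressed here:

- For linear programs and finite lists of nondominated points, can the factor $2$ in the inapproximability bound be increased?
- For the same instances, can the ε-indicator be computed in time $g(K)$ times a polynomial in the input size, for some function $g$?

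## References

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *Proceedings of the Third Annual ACM Symposium on Theory of Computing* (pp. 151–158).

Diessel, E. (2021). Precise control of approximation quality in multicriteria optimization. Preprint, Fraunhofer ITWM. *Optimization Online*, https://optimization-online.org/2020/09/8036/.

Freund, R. M., & Orlin, J. B. (1985). On the complexity of four polyhedral set containment problems. *Mathematical Programming*, *33*, 139–145.

Hochbaum, D. S. (1982). Approximation algorithms for the set covering and vertex cover problems. *SIAM Journal on Computing*, *11*, 555–556.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations* (pp. 85–103). New York: Plenum Press.

König, S. (2014). Computational aspects of the Hausdorff distance in unbounded dimension. arXiv:1401.1434.

Mangasarian, O. L., & Shiau, T.-H. (1986). A variable-complexity norm maximization problem. *SIAM Journal on Algebraic and Discrete Methods*, *7*, 455–461.

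Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, *17*, 533–540.

Nemhauser, G. L., & Trotter, L. E. (1975). Vertex packings: Structural properties and algorithms. *Mathematical Programming*, *8*, 232–248.

Singh, M. (2019). Integrality gap of the vertex cover linear programming relaxation. arXiv:1907.11209.

Warnow, L. (2026). A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840.

Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C. M., & da Fonseca, V. G. (2003). Performance assessment of multiobjective optimizers: An analysis and review. *IEEE Transactions on Evolutionary Computation*, *7*, 117–132.
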